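# When Information Optimization Selects Topographic Maps in Registry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optic tectum of the barn owl lays out sights and sounds as topographic maps, and keeps the two in registry. Theories of optimal receptive fields usually take this architecture as given. We derive it, in a model where isotropic Gaussian signals are read by noisy neurons that pay for long connections, and each sense fills its own layer of a spherical tectum. Information is maximized, at a fixed wiring budget, over all layouts of the incoming fibres and over the number, positions, weights and nonlinearities of the neurons. Provided that the correlations left unexplained by the best topographic network fall off with distance, we prove that every optimal layout is topographic and in registry, and is best read by one map of identical receptive fields. The information lost by any other layout is bounded above and below by multiples of its mean square distortion. The proviso holds for positive, strictly decreasing signal correlations below an explicit signal to noise ratio. For one sense, or for vision with a sufficiently weak correlated second sense, it holds at any signal to noise ratio if connections are short enough. It cannot be dropped: for some strong signals a folded layout beats the topographic one. Finally, for registered layouts with quadratic costs, $n$ senses never need more than $n$ output maps, and need exactly $n$ when the budget is large.

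## I. Introduction

Neighboring neurons in a sensory area commonly respond to neighboring directions in space. In the optic tectum of the barn owl this is true for both sight and sound, and the two maps are aligned [1]. When a young owl is reared with prisms, its aural map shifts to restore the alignment [2], and the shift is accompanied by the growth of axons to new positions [3]. Since any circuit could be built with its cells in scrambled places, one would like to know what singles out this arrangement.

The standard explanation is economy of wire [4, 5]. It has been made precise when the connections, or the similarities between inputs, are given in advance. Chklovskii solved a layout problem of this kind for quadratic costs [6], and Goodhill, Finch and Sejnowski studied an objective that is maximized by a perfectly order-preserving map whenever one exists [7]. However, the connections are not given. A brain with a different layout would choose different ones, and might do as well. Models in which connections are learned do produce ordered maps in simulations [8, 9], but we know of no proof that such maps beat every competing combination of layout and connections.

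Kardar and Zee [10], building on work of Bialek, Ruderman and Zee [11], treated the complementary problem. They assumed topographic visual and aural inputs, read by one map of identical linear neurons, and found the receptive fields that best trade information against wiring at low signal to noise. They closed by asking when it pays to divide the outputs among several maps.

Here we keep their measures of information and cost, and let the architecture vary as well. Fibres may terminate in any order, so that fractured, folded, duplicated and misaligned maps all compete, each with its own best neurons. Under a monotonicity condition on correlations, we find that registered topographic maps are the only optimal layouts. The information lost by any other layout is comparable to its mean square distortion, even after all of its synapses have been re-optimized.

The model, with isotropic Gaussian signals and a spherical tectum, is set up in Sec. II.A. In Sec. II.B we optimize the neurons for a registered layout. This problem is concave, as in optimal experimental design [12] and recent convex theories of neural coding [13, 14]. Its solution defines a *residual covariance*, which measures how much any additional neuron could learn. Our condition is that this covariance falls off with distance. In Sec. II.C we verify it for positive, decreasing correlations at low signal to noise. For one sense, or one dominant sense of two, we also verify it at any signal to noise when connections are short.

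The main theorem is proved in Sec. II.D. The joint problem is not concave, but the residual covariance reduces it to an inequality for one neuron at a time, which follows from rearrangement on the sphere [15]. To make this inequality quantitative we split off a quadratic part of the kernel, an idea used by Yan and Yao [16]. Nearly optimal neurons then locate the fibres by triangulation. Section II.E treats strong signals, where it counts the output maps and shows that topography can fail. Implications and limitations are discussed in Sec. III.

## II. Analysis of Information

### A. General Formalism

Directions in space are points $y$ of the unit sphere. Its area is normalized to one, so that $e\cdot y$ is uniform on $[-1,1]$ for any unit vector $e$. There are $n$ senses, whose signals form a centered Gaussian field with

$$
\mathbb E\,s_\alpha(y)s_\beta(y')=S_{\alpha\beta}(y\cdot y'),\qquad S(t)=\sum_{\ell\ge0}(2\ell+1)S^\ell P_\ell(t). \tag{1}
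$$

Here $P_\ell$ are the Legendre polynomials. We assume that $S\in C^2[-1,1]$ and that each $n\times n$ matrix $S^\ell$ is positive definite. Then $S$ is an injective trace class operator on square integrable $\mathbb R^n$-valued functions, whose inner product we write as $(f,g)$.

The tectum is a second unit sphere, with one layer for each sense. A fibre carries the signal from a direction $y$ to a terminal at $z$. A **layout** $\omega$ consists of probability measures $\omega_1,\dots,\omega_n$ on the pairs $(y,z)$, each with both marginals uniform. Thus every direction is sampled equally and every layer is filled evenly. Nothing else is required, and $z$ need not even be a function of $y$. The **distortion** of a layout is

$$
\Delta(\omega)=\min_{R\in O(3)}\frac1n\sum_\alpha\int|z-Ry|^2\,d\omega_\alpha . \tag{2}
$$

It vanishes exactly when all senses are mapped by the same isometry, that is, when the layout is topographic and in registry.

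A linear neuron at position $x$ assigns weights $h_\alpha\in L^2(\omega_\alpha)$ to the fibres. Its output is

$$
O=\sum_\alpha\int h_\alpha\,s_\alpha(y)\,d\omega_\alpha+\eta=(f,s)+\eta . \tag{3}
$$

The noise $\eta$ is standard Gaussian, independently for each neuron. The receptive field $f_\alpha(y)$ is the conditional average of $h_\alpha$ given $y$. The cost of the neuron is

$$
w=\sum_\alpha\int C_\alpha(x\cdot z)\,h_\alpha^2\,d\omega_\alpha . \tag{4}
$$

Connections are allowed up to an angular **reach** $\rho$, so that $h_\alpha=0$ where $x\cdot z<t_0\equiv\cos\rho$. The reach is either *finite*, meaning $0<\rho<\pi/2$, or *unlimited*, meaning $\rho=\pi$. Each $C_\alpha\in C^1[t_0,1]$ is positive, with $C_\alpha'<0$, and $C_{\min}$ is the least value of any of them. The quadratic cost of Ref. [10] is the case $C=\lambda+\mu|x-z|^2$, with $\lambda,\mu>0$ and unlimited reach.

We also allow nonlinear neurons. These form finitely many sums $u_j$ as in Eq. (3), with weights $h^{(j)}$, and emit $g(u_1,u_2,\dots)+\eta$, where $g$ is $C^1$ with bounded gradient. The effective weights $h=\sum_j\partial_jg\,h^{(j)}$ then depend on the stimulus, as do the resulting $f$ and $w$.

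A network is any finite set of neurons. Its cost is $\mathcal C=\sum_i\mathbb E\,w_i$, and $\mathcal I$ is the mutual information between the signals and its outputs. We fix a budget $B>0$, and write $\mathcal I(\omega)$ for the supremum of $\mathcal I$ over networks on the layout $\omega$ with $\mathcal C\le B$.

Set $Q=\sum_i\mathbb E\,f_i\otimes f_i$ and $\hat Q=S^{1/2}QS^{1/2}$. Then $\operatorname{Tr}Q\le B/C_{\min}$, and

$$
\mathcal I\le\Phi(Q)\equiv\tfrac12\ln\det(1+\hat Q), \tag{5}
$$

with equality for linear neurons. The nonlinear case is Efroimovich's inequality [17]. To recall why it holds, write the finitely many sums as linear functions of a standard Gaussian vector $\vartheta$. The posterior density of $\vartheta$ has logarithmic gradient $-\vartheta+\sum_i\eta_i\nabla g_i$, so its Fisher matrix $J$ has mean $1+\sum_i\mathbb E\,\nabla g_i\otimes\nabla g_i$. Its entropy is at least $\frac12\ln\det(2\pi eJ^{-1})$ by Stam's inequality [18]. Jensen's inequality then gives Eq. (5).

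### B. Maps in Registry

Consider first the layout $z=y$. Fix a pole $e$, and let $\mathcal H$ be the space of receptive fields supported in the cap $e\cdot y\ge t_0$. On this space $C$ denotes multiplication by $C_\alpha(e\cdot y)$.

A **map** of type $f\in\mathcal H$ is a population of linear neurons whose fields are the uniformly rotated copies of $f$. A family of maps is described by $\Gamma=\sum_\nu f_\nu\otimes f_\nu$. It has cost $\operatorname{Tr}C\Gamma$, and its operator $Q_\Gamma$ is the rotational average of $\Gamma$. Finite networks of no greater cost approximate $Q_\Gamma$ in trace norm. Define

$$
\mathcal I_*=\max\{\Phi(Q_\Gamma):\ \Gamma\ge0,\ \operatorname{Tr}C\Gamma\le B\}. \tag{6}
$$

The maximum exists. Indeed, the feasible set is weak-\* compact, each harmonic block $Q^\ell_\Gamma$ is continuous on it, and the harmonics above $\ell_0$ contribute at most

$$
\frac{B}{2C_{\min}}\sup_{\ell>\ell_0}\|S^\ell\| \tag{7}
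$$

to $\Phi$. By strict concavity, all maximizers have the same operator $Q_*$.

The **residual covariance** is the covariance of the signals given the outputs of this optimal family:

$$
G=S^{1/2}(1+\hat Q_*)^{-1}S^{1/2},\qquad G^\ell=\big[(S^\ell)^{-1}+Q_*^\ell\big]^{-1}. \tag{8}
$$

The derivative of $2\Phi$ at $Q_*$ is $G$, which commutes with rotations. An optimal $\Gamma$ therefore maximizes $\operatorname{Tr}G\Gamma$ on the feasible set. It follows that each of its types attains

$$
\gamma=\max_{f\in\mathcal H}\frac{(f,Gf)}{(f,Cf)},\qquad\text{and that}\qquad\operatorname{Tr}GQ_*=\gamma B. \tag{9}
$$

The types thus solve $Gf=\gamma Cf$ on the cap. For weak signals $G\approx S$, and for quadratic costs this is the spherical form of the Schrödinger problem of Refs. [10, 11].

Now take any network with $\mathcal C\le B$, on any layout. Both $\hat Q$ and $\hat Q_*$ have norm at most $M=\|S\|B/C_{\min}$. Along the segment joining them, the second derivative of $\ln\det(1+\cdot)$ is at most $-\|\hat Q-\hat Q_*\|_2^2/(1+M)^2$, in the Hilbert–Schmidt norm. Hence the loss $L=\mathcal I_*-\mathcal I$ obeys

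$$
2L\ \ge\ \gamma(B-\mathcal C)+\sum_i\mathbb E\big[\gamma w_i-(f_i,Gf_i)\big]+\frac{\|\hat Q-\hat Q_*\|_2^2}{2(1+M)^2}. \tag{10}
$$

For a registered layout, each square bracket is nonnegative by Eq. (9). Thus $\mathcal I(\omega)=\mathcal I_*$ whenever $\Delta(\omega)=0$. The question is whether some other layout can make the brackets negative.

### C. Signal Correlations

Put $t_1=\cos2\rho$ for finite reach, and $t_1=-1$ for unlimited reach. Any two points of a cap then satisfy $y\cdot y'\ge t_1$. We call $G$ **graded** if there is an $\epsilon>0$ such that, for all $\alpha,\beta$,

$$
G_{\alpha\beta}(t)-|G_{\alpha\beta}(u)|\ge\epsilon\,(t-u)\qquad\text{whenever } t\ge t_1\text{ and }u\le t. \tag{11}
$$

In words, residual correlations decrease with distance across one receptive field, and are smaller in magnitude beyond it. They may oscillate or change sign at larger distances.

Let $a=(1-t_0)/2$ be the area of a cap, and define the dimensionless budget

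$$
\sigma=aB\|S\|/C_{\min}. \tag{12}
$$

This bounds the signal to noise ratio in every harmonic. Indeed, since $|P_\ell|\le1$,

$$
\operatorname{tr}Q_*^\ell=\sum_{\nu,\alpha}\iint f_{\nu\alpha}(y)f_{\nu\alpha}(y')P_\ell(y\cdot y')\,dy\,dy'\le a\operatorname{Tr}\Gamma\le\frac{\sigma}{\|S\|}. \tag{13}
$$

Therefore $\hat Q_*\le\sigma$, and $S^\ell/(1+\sigma)\le G^\ell\le S^\ell$.

For finite reach, put $t_2=\cos\min(3\rho,\pi)$ and

$$
\theta=\min_{\alpha,\beta}\ \min\left\{\frac{\min_{t\ge t_2}S'_{\alpha\beta}(t)}{\sqrt{S'_{\alpha\alpha}(1)S'_{\beta\beta}(1)}},\ \frac{S_{\alpha\beta}(t_1)-S_{\alpha\beta}(t_2)}{2\sqrt{S_{\alpha\alpha}(1)S_{\beta\beta}(1)}}\right\}. \tag{14}
$$

For unlimited reach, take $t_2=-1$ and replace the second numerator by $2S_{\alpha\beta}(-1)$.

**Proposition 1.** *For any admissible costs, $G$ is graded in each of the following cases.*

*(a) All $S_{\alpha\beta}$ and $S'_{\alpha\beta}$ are positive on $[-1,1]$, and $\sigma<\theta$.*

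*(b) A number $\sigma_0>0$ is given, however large. There is one sense, or there are two senses with $S^\ell_{\rm VA}\ge\sigma_0S^\ell_{\rm AA}$ for all $\ell$. The budget satisfies $\sigma\le\sigma_0$, and the reach is below a positive constant that depends only on $S$ and $\sigma_0$.*

The condition on two senses in (b) is a quantitative form of the hierarchy $\mathcal S_{\rm A}\ll\mathcal R$ assumed in Ref. [10].

*Proof.* Fatou's lemma gives $\sum_\ell(2\ell+1)S^\ell_{\alpha\alpha}P_\ell'(1)\le S'_{\alpha\alpha}(1)$. Since $|P_\ell'|\le P_\ell'(1)$, the series for $S$ and $G$ can be differentiated term by term.

For finite reach, it suffices to find some $t_2<t_1$ for which every entry of $G$ satisfies

$$
G'>0\ \text{ on }[t_2,1],\qquad\max_{u\le t_2}|G(u)|<G(t_1). \tag{15}
$$

If $u\ge t_2$ and $G(u)\ge0$, Eq. (11) follows from the first condition. Otherwise $|G(u)|$ is at most the displayed maximum, and Eq. (11) follows from the second. For unlimited reach, it suffices that $G>0$ and $G'>0$.

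(a) We have $0\le S^\ell-G^\ell\le\sigma S^\ell$. By the Cauchy–Schwarz inequality,

$$
|S_{\alpha\beta}-G_{\alpha\beta}|\le\sigma\sqrt{S_{\alpha\alpha}(1)S_{\beta\beta}(1)},\qquad|S'_{\alpha\beta}-G'_{\alpha\beta}|\le\sigma\sqrt{S'_{\alpha\alpha}(1)S'_{\beta\beta}(1)}.
$$

For $\sigma<\theta$, these bounds give the sufficient conditions just stated.

(b) For two senses, inverting the $2\times2$ matrix in Eq. (8) gives

$$
G^\ell_{\rm VA}=\frac{S^\ell_{\rm VA}-Q^\ell_{*\rm VA}\det S^\ell}{\det(1+S^\ell Q_*^\ell)}.
$$

By Eq. (13), $|Q^\ell_{*\rm VA}|\det S^\ell\le\sigma_0S^\ell_{\rm AA}/2\le S^\ell_{\rm VA}/2$. Thus, for one sense or two, every entry obeys $0<cS^\ell_{\alpha\beta}\le G^\ell_{\alpha\beta}\le2S^\ell_{\alpha\beta}$, with $c=\frac12(1+\sigma_0)^{-2}$. Summing against the nonnegative quantities $P_\ell'(1)$, $P_\ell'(1)-P_\ell'$ and $1\pm P_\ell$, we find for each entry

$$
\begin{aligned}
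G'(t)&\ge cS'(1)-2[S'(1)-S'(t)],\\
G(1)-|G(u)|&\ge c\,[S(1)-|S(u)|],\\
G(1)-G(t_1)&\le2\,[S(1)-S(t_1)].
\end{aligned}
$$

Choose $t_2<1$ so that the first bound is positive on $[t_2,1]$. The second has a positive minimum on $u\le t_2$, because the coefficients with $\ell=0,1$ are positive. The third tends to zero with $\rho$. Hence Eq. (15) holds for small $\rho$. ∎

For finite reach, the threshold in (a) survives the limit of a large, effectively flat tectum. As an example, let $S(t)=S(1)e^{(t-1)/l^2}$, let $r>0$ be the smallest correlation coefficient between senses, and take $\rho=l/2$. As $l\to0$, $\theta$ tends to $r(e^{-1/2}-e^{-9/8})/2\approx0.14\,r$.

### D. Results

For a function $F(t)$ we write $F_\xi(y)=F(\xi\cdot y)$, and identify $F$ with $F_e$.

**Theorem 2.** *Suppose that $G$ is graded, as it is in both cases of Proposition 1.*

*(i) There are constants $\kappa,\kappa'>0$, depending on $S,C,\rho,B$, such that every layout satisfies*

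$$
\kappa\,\Delta(\omega)\ \le\ \mathcal I_*-\mathcal I(\omega)\ \le\ \kappa'\,\Delta(\omega). \tag{16}
$$

*In particular, a layout is optimal if and only if it is topographic and in registry.*

*(ii) The optimum in Eq. (6) is a single map, $\Gamma=B\,F\otimes F$. Each $F_\alpha$ is a positive, strictly increasing function of $e\cdot y$ on the cap.*

*(iii) Take any sequence of layouts and networks with $\mathcal C\le B$ and $\mathcal I\to\mathcal I_*$, and for each layout let $R$ attain the minimum in Eq. (2). Then*

$$
\sum_i\mathbb E\,w_i\min_\pm\big\|f_i/\sqrt{w_i}\mp F_{R^{-1}x_i}\big\|\to0. \tag{17}
$$

*For finite reach, the positions $x_i$, weighted by cost, also become uniformly distributed.*

Throughout the proof, $K$ denotes constants that do not depend on the layout or the network. Decrease $\epsilon$ so that also $C_\alpha'\le-\epsilon$, and put $\tau(t)=\max(t,t_0)$. Define $\tilde G$, entry by entry, to equal $G(t)$ for $t\ge t_1$ and $G(t_1)-\epsilon(t_1-t)$ for $t<t_1$. By Eq. (11),

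$$
|G|\le\tilde G,\qquad\tilde G(t)-\epsilon t\ \text{ is nondecreasing.} \tag{18}
$$

**Rearrangement.** We use two classical inequalities. The Hardy–Littlewood inequality says that the integral of a product of two functions with given distributions is largest when they are similarly ordered. In particular, if $T$ and $U$ have the same distribution and $\phi,\chi$ are nondecreasing, then

$$
\mathbb E\,\phi(T)\,[\chi(T)-\chi(U)]\ge0. \tag{19}
$$

The Baernstein–Taylor inequality [15] concerns nonnegative functions $f,f'$ on the sphere and a bounded nondecreasing kernel $k$. It says that $\iint f(y)k(y\cdot y')f'(y')$ does not decrease when $f$ and $f'$ are replaced by the nondecreasing functions of $e\cdot y$ with the same distributions.

The same bound holds for $\iint h\,k(y\cdot y')\,h'\,d\omega_\alpha\,d\omega_\beta$, where $h,h'\ge0$ are functions on the fibres. For fixed $h'$, this is the integral of $h$ against a function of $y$. By Hardy–Littlewood, it does not decrease if $h$ is replaced by a function of $y$ alone that has the same distribution and is ordered similarly to that function. Do the same for $h'$, and then apply Baernstein–Taylor.

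**The optimal field.** By Eq. (11), every $G_{\alpha\beta}$ is positive for almost all pairs of points in the cap. The Perron–Frobenius theorem, applied to the compact operator $C^{-1/2}GC^{-1/2}$ on $\mathcal H$, shows that $\gamma$ is a simple, isolated eigenvalue. The maximizer $F$ in Eq. (9) can be taken positive, with $(F,CF)=1$. Rearranging each $F_\alpha$ cannot lower $(F,GF)=(F,\tilde GF)$ or raise $(F,CF)$. By uniqueness, each $F_\alpha$ is a nondecreasing function of $e\cdot y$.

The same is true of $\tilde GF$. If $e\cdot y>e\cdot y'$, let $u\mapsto\bar u$ be the reflection that exchanges $y$ and $y'$. Then

$$
(\tilde GF)(y)-(\tilde GF)(y')=\int_{u\cdot y>u\cdot y'}\big[\tilde G(y\cdot u)-\tilde G(y'\cdot u)\big]\big[F(e\cdot u)-F(e\cdot\bar u)\big]\,du,
$$

and all entries of both brackets are nonnegative.

On the cap, $F_\alpha=(\tilde GF)_\alpha/(\gamma C_\alpha)$. The numerator is continuous, positive and nondecreasing, and $1/C_\alpha$ has a positive derivative. Hence $F$ is bounded, and for some $b>0$,

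$$
F_\alpha-b\tau\quad\text{and}\quad F_\alpha^2-b\tau\quad\text{are nondecreasing on }[-1,1]. \tag{20}
$$

This proves (ii).

**One neuron.** The next statement says that no layout lets a neuron do better than $F$. It also says that a neuron which does nearly as well finds its fibres at nearly the correct distances.

**Lemma.** *On any layout, let a linear neuron at $x$ have cost one and receptive field $f$. Then $\delta\equiv\gamma-(f,Gf)\ge0$. Moreover, there is a direction $\xi$ such that*

$$
\sum_\alpha\int\big[\tau(\xi\cdot y)-\tau(x\cdot z)\big]^2d\omega_\alpha\le K\delta, \tag{21}
$$

*and $\min_\pm\|f\mp F_\xi\|\to0$ as $\delta\to0$, uniformly over layouts and neurons.*

*Proof.* The measures $\omega_\alpha$ have no atoms. We can therefore write $|h_\alpha|=p_\alpha(T_\alpha)$, with $p_\alpha$ nondecreasing and $T_\alpha$ uniform on $[-1,1]$ [19]. The support of $h_\alpha$ has measure at most $a$, so $p\in\mathcal H$.

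Let $\langle\cdot\rangle$ denote $\sum_\alpha\int\cdot\,d\omega_\alpha$, with the index $\alpha$ suppressed. Let $\xi$ be the direction of the vector $m=\langle|h|\,y\rangle$, or the pole if $m=0$. Put $X=x\cdot z$ and $Y=\xi\cdot y$. The variables $T,X,Y$ are all uniform, so by Eq. (19)

$$
D_X=\big\langle p(T)^2[\tau(T)-\tau(X)]\big\rangle\ge0,\qquad D_Y=\big\langle p(T)[\tau(T)-\tau(Y)]\big\rangle\ge0.
$$

The function $-C(\tau(t))-\epsilon\tau(t)$ is nondecreasing. Equation (19) therefore bounds the cost from below:

$$
1=\big\langle p(T)^2C(\tau(X))\big\rangle\ge(p,Cp)+\epsilon D_X. \tag{22}
$$

Next put $m_*=\langle p(T)T\rangle$, and note that $|m|=\langle p(T)Y\rangle$. Since $t-\tau(t)$ is nondecreasing, $m_*-|m|\ge D_Y$. Bound $(f,Gf)$ by replacing $h$ with $|h|$ and $G$ with $\tilde G$. Apply rearrangement to the kernel $\tilde G-\epsilon t$, and evaluate the remaining kernel $\epsilon\,y\cdot y'$ exactly. This gives

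$$
(f,Gf)\le(p,Gp)-\epsilon\,(m_*^2-|m|^2)\le(p,Gp)-\epsilon\,m_*D_Y.
$$

Consequently

$$
\delta\ge\gamma\,[1-(p,Cp)]+\big(p,(\gamma C-G)p\big)+\epsilon\,m_*D_Y. \tag{23}
$$

All three terms are nonnegative, so $\delta\ge0$.

The left side of Eq. (21) is bounded, so we may now assume that $\delta$ is small. Write $p=cF+v$, with $(v,CF)=0$ and $c\ge0$. The spectral gap and the second term of Eq. (23) give $\|v\|^2\le K\delta$. The first term then gives $|c^2-1|\le K\delta$. Thus $\|p-F\|^2\le K\delta$. In particular, $m_*$ is close to $\langle F(T)T\rangle>0$, and Eqs. (22) and (23) yield $D_X,D_Y\le K\delta$.

For $U=X$ or $Y$, put

$$
d_U^2=\big\langle[\tau(T)-\tau(U)]^2\big\rangle=2\big\langle\tau(T)[\tau(T)-\tau(U)]\big\rangle.
$$

Equations (19) and (20) give

$$
\begin{aligned}
\tfrac b2d_Y^2&\le\big\langle F(T)[\tau(T)-\tau(Y)]\big\rangle\le D_Y+\|p-F\|\,d_Y,\\
\tfrac b2d_X^2&\le\big\langle F(T)^2[\tau(T)-\tau(X)]\big\rangle\le D_X+2\|F\|_\infty\|p-F\|\,d_X+2\|p-F\|^2.
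\end{aligned}
$$

Hence $d_X^2,d_Y^2\le K\delta$, and the triangle inequality proves Eq. (21).

Finally, $F$ is an $L^2$ limit of Lipschitz functions of $\tau$, and $T$ and $Y$ are both uniform. Since $d_Y\to0$, it follows that $F(T)-F(Y)\to0$, and therefore $|h|-F(Y)\to0$, in $L^2$. Averaging at fixed $y$ gives $|f|\le F_\xi+o(1)$, with an error that is small in $L^2$. Thus $f$ is within $o(1)$ of its restriction $\bar f$ to the cap around $\xi$. With $\xi$ as the pole, we have $(\bar f,C\bar f)\le1+o(1)$ and $(\bar f,G\bar f)=\gamma-o(1)$. The spectral gap forces $\bar f=\pm F_\xi+o(1)$. ∎

**The population.** Apply the lemma to each neuron of a network, after dividing its weights by $\sqrt{w_i}$. For nonlinear neurons we do this for each stimulus, and terms with $w_i=0$ are omitted. The middle term of Eq. (10) becomes $\sum_i\mathbb E\,w_i\delta_i$. All three terms of that inequality are now nonnegative. This proves that $\mathcal I\le\mathcal I_*$ on every layout, and also that

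$$
\sum_i\mathbb E\,w_i\delta_i\le2L. \tag{24}
$$

Consider a sequence of layouts and networks with $L\to0$. Let $\nu$ be the measure that places mass $w_i$ at $\xi_i$, averaged over stimuli, and let $\nu_\infty$ be a weak limit along a subsequence. By Eq. (24) and the lemma, $Q-\int F_\xi\otimes F_\xi\,d\nu\to0$ in trace norm. By Eq. (10), $\hat Q\to\hat Q_*$. Since $S$ is injective,

$$
\int F_\xi\otimes F_\xi\,d\nu_\infty(\xi)=B\int F_\xi\otimes F_\xi\,d\xi. \tag{25}
$$

Testing this on a linear function $v\cdot y$ in the first sense gives $\int(v\cdot\xi)^2d\nu_\infty=B|v|^2/3$. Thus $\nu_\infty$ is not supported on a great circle.

For finite reach, $\nu_\infty$ is in fact uniform. Average the rotations of $\nu_\infty-B\,d\xi$ against any continuous function on the rotation group. The result has a continuous density $\phi$, and by Eq. (25)

$$
\int F_1(\xi\cdot y)\,F_1(\xi\cdot y')\,\phi(\xi)\,d\xi=0\qquad\text{for all }y,y'.
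$$

Place $y$ and $y'$ on opposite sides of a point $\xi_0$, at distances just below $\rho$. The product of the two fields is then positive on an arbitrarily small lens around $\xi_0$, and vanishes elsewhere. Hence $\phi(\xi_0)=0$. All such averages vanish, so $\nu_\infty=B\,d\xi$.

**Triangulation.** Suppose that the lower bound in Eq. (16) fails. There is then a sequence with $\Delta>0$ and $L/\Delta\to0$. Since $\Delta$ is bounded, $L\to0$, and we may assume that $\nu\to\nu_\infty$. We reach a contradiction by showing that eventually $\Delta\le KL$, where $K$ may now depend on $\nu_\infty$.

Cover the sphere of directions by finitely many small open caps $U$. For each, choose three small open caps $U_1,U_2,U_3$ of positive $\nu_\infty$-measure, such that any vectors $\xi^j\in U_j$ form a matrix with uniformly bounded inverse. For finite reach, require also that $\xi^j\cdot y\ge t_0+\zeta$ for all $y\in U$, with a fixed $\zeta>0$. The properties of $\nu_\infty$ just proved allow these choices.

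Eventually each $\nu(U_j)$ is bounded below. By Eq. (24), there is then a neuron (and a stimulus) with $\xi^j\in U_j$ and $\delta\le KL$. Call its position $x^j$. On the fibres with $y\in U$,

$$
|\xi^j\cdot y-x^j\cdot z|\le K\,|\tau(\xi^j\cdot y)-\tau(x^j\cdot z)|.
$$

Indeed, the two differences agree if $x^j\cdot z\ge t_0$, and otherwise the second is at least $\zeta$. Let $\bar\omega=\frac1n\sum_\alpha\omega_\alpha$. Apply Eq. (21) to the three neurons, and invert the matrix with rows $\xi^j$. We obtain a $3\times3$ matrix $A_U$ such that

$$
\int_{y\in U}|y-A_Uz|^2\,d\bar\omega\le KL. \tag{26}
$$

Suppose that two caps $U,U'$ overlap in a set of area $q>0$. For any unit vector $v$, the fibres with $|v\cdot z|<q/2$ have total mass $q/2$. Therefore $\int_{y\in U\cap U'}(v\cdot z)^2d\bar\omega\ge q^3/8$, and Eq. (26) gives $\|A_U-A_{U'}\|^2\le KL$. Since the sphere is connected, a single matrix $A$ satisfies $\int|y-Az|^2d\bar\omega\le KL$.

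Both $y$ and $z$ have covariance equal to one third of the identity. The singular values $\beta_j$ of $3\int yz^{\mathsf T}d\bar\omega$ are thus at most one. The singular value decomposition and least squares now give

$$
\Delta=\frac23\sum_j(1-\beta_j)\le\frac23\sum_j(1-\beta_j^2)=2\min_A\int|y-Az|^2\,d\bar\omega\le KL. \tag{27}
$$

This contradiction proves the lower bound in Eq. (16).

For (iii), we now know that $L\to0$ implies $\Delta\to0$. Replace $z$ by $Ry$ in Eq. (21) and use Eq. (24). This shows that $\|\tau_{\xi_i}-\tau_{R^{-1}x_i}\|\to0$ in the cost-weighted mean. The assignment $\xi\mapsto\tau_\xi$ is continuous and injective on a compact set, so $|\xi_i-R^{-1}x_i|\to0$ in the same sense. Equation (17) follows from the lemma. For finite reach, the uniformity of the positions follows from that of $\nu_\infty$.

**The upper bound.** Given a layout, choose coordinates in which $R=1$. Use a uniform population of linear neurons with weights $\sqrt B\,F_\alpha(x\cdot z)$, whose cost is $B$. This is the optimal map, driven by the signals averaged over the fibres that end at each $z$. Let $\bar S$ be the covariance of these averaged signals.

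The information is $\frac12\ln\det(1+Q_*^{1/2}\bar SQ_*^{1/2})$. A second order Taylor bound gives

$$
2\mathcal I(\omega)\ge2\mathcal I_*+\operatorname{Tr}W(\bar S-S)-\tfrac12\|Q_*\|^2\,\|\bar S-S\|_2^2,
$$

where $W=Q_*^{1/2}(1+Q_*^{1/2}SQ_*^{1/2})^{-1}Q_*^{1/2}$. The last term is $O(\Delta)$ because $S$ is Lipschitz. The operator $W$ is rotation invariant and trace class, so it has a bounded kernel $W(z\cdot z')$. The trace is the integral of this kernel, over pairs of fibres, against

$$
S(y\cdot y')-S(z\cdot z')=S'(z\cdot z')\big[(y-z)\cdot z'+z\cdot(y'-z')\big]+O\big(|y-z|^2+|y'-z'|^2\big).
$$

By symmetry, $\int W_{\alpha\beta}(z\cdot z')S'_{\alpha\beta}(z\cdot z')\,z'\,dz'$ is a constant multiple of $z$. Also $(y-z)\cdot z=-\frac12|y-z|^2$. The first linear term therefore contributes $O(\Delta)$, and so does the second. This completes the proof of Theorem 2. ∎

### E. Strong Signals

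We now drop the assumption that $G$ is graded, and take the quadratic cost of Ref. [10], with unlimited reach. The first result counts the output maps, at any signal to noise ratio, when the inputs are in registry.

**Theorem 3.** *For a registered layout with quadratic cost, all optimal types are circularly symmetric about their centers, and at most $n$ maps are needed to attain $\mathcal I_*$. For all sufficiently large $B$, fewer than $n$ maps cannot attain it.*

*Proof.* By Eq. (9), the optimal types lie in the kernel of $H=\gamma C-G\ge0$. Expand in spherical harmonics about $e$. In the sector of azimuthal number $m$, the quadratic form of $H$ is

$$
H_m(v)=\sum_{\ell\ge|m|}\Big[v_\ell^\dagger\big(\gamma(\lambda+2\mu)-G^\ell\big)v_\ell-4\gamma\mu\,a_{\ell m}\operatorname{Re}v_\ell^\dagger v_{\ell+1}\Big],\qquad a_{\ell m}=\sqrt{\frac{(\ell+1)^2-m^2}{(2\ell+1)(2\ell+3)}}.
$$

A null vector of $H_0$ obeys a three-term recurrence, and is determined by $v_0\in\mathbb C^n$. The kernel of $H_0$ thus has dimension at most $n$.

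Let $v$ be a null vector of $H_m$ with $m\ne0$, extended by zero to $\ell<|m|$. Choose random signs $\varepsilon_\ell$ such that the products $\varepsilon_\ell\varepsilon_{\ell+1}$, for $\ell\ge|m|$, are independent with means $a_{\ell m}/a_{\ell0}$. Then $\mathbb E\,H_0(\varepsilon v)=H_m(v)=0$. Hence $\varepsilon v$ is almost surely a null vector of $H_0$. Its $\ell=0$ component vanishes, so $v=0$. This proves the first claim.

If an optimum has fewer than $n$ maps, the matrix $Q_*^0$ is singular. By Eq. (8), $\|G^0\|$ is then at least the smallest eigenvalue $s_{\min}$ of $S^0$. A constant trial field in Eq. (9) gives $\gamma\ge s_{\min}/(\lambda+2\mu)$. On the other hand,

$$
\gamma B=\operatorname{Tr}\hat Q_*(1+\hat Q_*)^{-1}\le2\mathcal I_*=o(B)\qquad\text{as }B\to\infty,
$$

since each harmonic contributes $O(\ln B)$ and the tail is bounded by Eq. (7). The two bounds on $\gamma$ conflict for large $B$. ∎

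The second result shows that decreasing correlations in the *signal* do not, by themselves, imply topography.

**Proposition 4.** *There is a single sense with $S>0$ and $S'>0$, a quadratic cost, and a budget, for which a folded layout has $\mathcal I(\omega)>\mathcal I_*$.*

*Proof.* Let $z$ have the same longitude as $y$, with $z_3=1-2|y_3|$. This is a layout, in which the two hemispheres are superposed.

Let $E$ be the space of harmonics of degrees $0,1,k,k+2,k+4$, with $k\ge3$. Let $N$ be its dimension and $\Pi$ the projection onto it. The real and imaginary parts of $(y_1+iy_2)^\ell$ concentrate on the equator as $\ell$ grows. For large $k$, the space $E$ therefore has an orthonormal basis $f_j$, six of whose members satisfy $\int z_3f_j^2\,dy>5/6$.

Take $C=1-\zeta t$ with $\zeta=1/(4N)$, which is a quadratic cost. Take $S=2+t+\epsilon(P_k+P_{k+2}+P_{k+4})$, with $\epsilon>0$ so small that $S$ and $S'$ are positive. For the moment $S$ has range $E$, and we take determinants on $E$.

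On the folded layout, place a neuron with weights proportional to $f_j$ in the direction of $m_j=\int zf_j^2\,dy$, and give it cost $B/N$. Its field has squared norm $B/[N(1-\zeta|m_j|)]$. These $N$ neurons give

$$
2\mathcal I\ge\ln\det S+N\ln(B/N)+5\zeta. \tag{28}
$$

On the topographic layout, use $1/C\le1+\zeta t+2\zeta^2$. Multiplication by $x\cdot y$ changes the degree by one, so within $E$ it couples only the degrees $0$ and $1$. Hence, for a neuron at any position,

$$
\Pi C^{-1}\Pi\le Z\equiv(1+2\zeta^2)\Pi+\zeta\Pi_{01},
$$

where $\Pi_{01}$ projects onto those four harmonics. Every network therefore has $\operatorname{Tr}Z^{-1}\Pi Q\Pi\le B$. The arithmetic–geometric mean inequality, with $\ln\det Z\le4\zeta+2N\zeta^2=\frac92\zeta$, gives

$$
2\mathcal I\le\ln\det S+N\ln(B/N)+\tfrac92\zeta+O(1/B). \tag{29}
$$

For large $B$, the bound (28) exceeds the bound (29). Finally, add a small multiple of $e^t$ to $S$, to make every $S^\ell$ positive. At fixed $B$ this changes $\Phi$ by a uniformly small amount, and preserves the strict inequality. ∎

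## III. Discussions

Equation (16) is our main conclusion. When the residual covariance is graded, the topography, registry and single map of identical fields assumed in Ref. [10] all follow from its measures of information and cost. Some consequences are as follows.

- Changing synapses cannot make up for a distorted layout. The lower bound in Eq. (16) already allows any number of neurons, in any positions, with any weights and nonlinearities within the budget.

- Prisms can be modelled as a rotation of the visual field by an angle $c$. If the aural layout follows by $c'$, with $|c-c'|\le\pi$, Eq. (27) gives $\Delta=\frac43\left[1-\cos\frac{c-c'}2\right]$. The loss is thus of order $(c-c')^2$, and only a displacement of the fibres removes it. This is consistent with the axonal remodeling seen in young owls [3]. The theorem does not say which sense should move, since no cost was assigned to moving.

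- Whether it pays to have several output maps depends on the budget. For registered inputs with quadratic cost and the correlations of Proposition 1(a), one multisensory map is optimal at small budgets. Exactly $n$ are needed at large budgets, and more are never needed. The extra maps play a role like that of the difference channel in stereo coding [20].

- The same setting gives no orientation selectivity. By Theorem 3, isotropic Gaussian signals and quadratic costs lead to circularly symmetric fields at every signal to noise ratio.

The model has definite limits. The tectum is a sphere, the covariance is smooth, and noise enters only at the outputs. The maps of Theorem 3 are populations that share one sheet. The constant $\kappa$ comes from a compactness argument, and we have not estimated it. Gradedness is a sufficient condition, and we have not located the boundary between Theorem 2 and Proposition 4.

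Two extensions seem especially worthwhile. One is to let the senses compete for a single layer, so that separate areas can shorten wires within each sense at the price of losing the correlations between senses. The other is to charge for each neuron, which would make the mosaic of cell positions part of the optimization.
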